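# A SEPARATION THEOREM FOR SCALINGS, A COMPRESSION THEOREM FOR MINORS, AND LINEAR PROGRAMMING IN STRONGLY QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

A column scaling of a real matrix $A$ is a matrix $AX$, where $X$ is diagonal with positive diagonal entries. By searching among such scalings we solve every linear program with $m$ constraints, $n$ variables and real data exactly, using $(m+n)^{O(\log(m+n))}$ arithmetic operations and comparisons. The algorithm is deterministic and the bound does not depend on the data. For integer data, all numbers formed have polynomial size. We also show that a polynomial number of operations suffices if $\mathrm P=\mathrm{NP}$. The tools are a recursion taken from the theory of mean-payoff games and a theorem which replaces the logarithms of all maximal minors of $A$ by short rational numbers.

*Key words:* Linear Programming, Scalings, Conforming Decompositions, Theorem of the Alternative, Strongly Polynomial Algorithms.

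## 1. Introduction

For a real matrix $A$ with $n$ columns, let $N(A)$ be the set of indices $j$ for which $Ax=0$ has a solution $x\ge 0$ with $x_j>0$. A *column scaling* of $A$ is a matrix $A\operatorname{diag}(2^{z_1},\dots,2^{z_n})$. All column scalings have the same set $N(A)$, but they differ in how much of it can be seen at low precision.

Golitschek, Rothblum and Schneider (1983) reduced scaling problems to linear systems with lower and upper bounds. They characterized the solvability of these systems through minimal-support vectors and conforming decompositions, and expressed the hope that such theory would help to explain the computational value of scaling. Here we use the same ingredients in the opposite direction. We solve an arbitrary linear system by testing low-precision systems with lower and upper bounds at a suitable family of scalings.

The question we address is the following.

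> How many arithmetic operations and comparisons are needed to solve a linear program, if the bound may depend only on its dimensions? (1.1)

Whether polynomially many suffice is the ninth problem of Smale (1998). We recall the history briefly. The operation count of Khachiyan (1979) grows with the number of digits of the data. Tardos (1986) removed the dependence on the objective and the right-hand side. For real matrices, Vavasis and Ye (1996) obtained a bound involving the logarithm of a condition number of $A$, and Dadush, Huiberts, Natura and Végh (2020) replaced this number by its infimum over all column scalings. That infimum is still unbounded in fixed dimensions. Polynomial bounds in (1.1) are known for special classes, for example two nonzero entries per column (Dadush, Koh, Natura, Olver and Végh (2024)). For general programs, the best data-independent bounds known to us are exponential for deterministic algorithms. For randomized algorithms they are exponential in roughly the square root of the dimension (Kalai (1992), Matoušek, Sharir and Welzl (1996)).

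Our main result, Theorem 6.1, gives the deterministic bound $(m+n)^{O(\log(m+n))}$. This does not settle Smale's problem, and we make no claim of practical efficiency. However, Theorem 6.3 shows that a negative answer to that problem would imply $\mathrm P\ne\mathrm{NP}$.

Linear programming reduces to the computation of $N(A)$, which we carry out in three steps. At any one scaling, a low-precision test separates the nearly largest coordinates of nonnegative null vectors from those of nonnegative vectors in the row space (Section 4). A recursion widens the meaning of "nearly" from a constant factor to a doubly exponential factor, at quasi-polynomial cost (Section 3). Finally, every real matrix can be treated as though its nonzero minors lay in a doubly exponential range (Section 5).

The recursion of Section 3 is not our invention. We recall it from a quasi-polynomial algorithm for mean-payoff games (OpenAI (2026), cited from memory), and it resembles the parity game algorithm of Parys (2019). We state it for arbitrary families of vectors and prove it in full, so nothing depends on that reference. Allamigeon, Benchimol, Gaubert and Joswig (2014) transferred algorithms the other way, from linear programs to games. Low-precision tests combined with column scaling go back to Chubanov (2015). Section 5 combines the rounding method of Frank and Tardos (1987) with an effective analogue of an inequality of Abhyankar (1956). Our contributions are the application of the recursion to linear programming, the compression theorem, and their consequences in Section 6.

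## 2. A theorem of the alternative in terms of minors

We begin with conventions. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, as in Blum, Shub and Smale (1989), or a bit operation. Logarithms and integer parts of the data are not available. The *size* of a rational number is the number of bits in its numerator and denominator. Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. We write $\langle n\rangle=\{1,\dots,n\}$, and $S(x)$ for the support of $x$.

A vector $g$ *conforms* to $x$ if $S(g)\subseteq S(x)$ and $g_jx_j\ge0$ for all $j$. We use the *conforming decomposition theorem*: every vector of a subspace of $\mathbb R^n$ is a sum of minimal-support vectors of that subspace which conform to it (Rockafellar (1968); Golitschek, Rothblum and Schneider (1983, Theorem 2.1)).

In Sections 2, 4 and 5, $A$ is a real $m\times n$ matrix of rank $m$, with $0<m<n$. A *basis* is an $m$-subset $B$ of $\langle n\rangle$ with $\det A_B\neq0$. Put
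$$\ell(B)=\log|\det A_B|,\qquad T^B=A_B^{-1}A,$$
where the rows of $T^B$ are indexed by $B$. By Cramer's rule, if $T^B_{ij}\ne0$, then $B-i+j$ is a basis and
$$|T^B_{ij}|=2^{\ell(B-i+j)-\ell(B)}. \tag{2.1}$$

**Lemma 2.1.** *There are finite sets $\mathcal X$ and $\mathcal Y$ of nonzero nonnegative vectors, in the null space and the row space of $A$ respectively, with the following properties.*

(a) *$N(A)$ is the union of the supports of the vectors in $\mathcal X$, and $\langle n\rangle\setminus N(A)$ is the union of the supports of the vectors in $\mathcal Y$.*

(b) *For $v\in\mathcal X\cup\mathcal Y$ and $j\in S(v)$ there is a basis $C(v,j)$ with $v_j=2^{\ell(C(v,j))}$.*

**Proof.** By Farkas' lemma, $j\notin N(A)$ if and only if the row space contains $y\ge0$ with $y_j>0$. Take one vector from each ray of nonnegative minimal-support vectors of the two spaces. Then (a) follows from the conforming decomposition theorem.

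Let $x\in\mathcal X$ and $k\in S(x)$. Extend the independent set $S(x)-k$ to a basis $C$. By Cramer's rule, the nonzero coordinates $x_j$ are proportional to $|\det A_{C+k-j}|$. For $y\in\mathcal Y$, the columns outside $S(y)$ have rank $m-1$. If $I$ indexes $m-1$ independent ones among them, the nonzero coordinates $y_j$ are proportional to $|\det A_{I+j}|$. Normalizing each vector gives (b). □

The sets $\mathcal X$ and $\mathcal Y$ are used only in proofs and are never computed.

## 3. A separation theorem for scalings

Scaling column $j$ by $2^{z_j}$ subtracts $z$ from the logarithm of a nonnegative null vector. It adds $z$ to the logarithm of a nonnegative vector in the row space. In this section we retain only this structure.

Let $P$ and $Q$ be sets of vectors in $(\mathbb R\cup\{-\infty\})^n$, each vector having a finite coordinate. For such a vector $v$ and an integer $d\ge0$, put
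$$t_d(v)=\{i: v_i\ge\max v-8^d\}.$$
A set $J\subseteq\langle n\rangle$ *separates at $z$ to order $d$* if
$$t_d(p-z)\subseteq J\quad\text{for all }p\in P,\qquad t_d(q+z)\cap J=\emptyset\quad\text{for all }q\in Q.$$
A *separator* is a procedure which, given $z\in\mathbb Z^n$, returns a set that separates at $z$ to order 1.

**Theorem 3.1.** *Let $n\ge2$ and $D\ge1$. Given a separator, a set which separates at $0$ to order $D$ can be computed with $(nD)^{O(\log n)}$ bit operations and calls to the separator. All these calls have $\|z\|\le4\cdot8^D$.*

**Proof.** We define a procedure $\mathrm{Sep}(z,d,a,b)$. Here $a$ and $b$ are positive rational vectors whose products $a_ib_i$ have a common value $\pi$. Write $a(I)=\sum_{i\in I}a_i$. Call $p\in P$ *light* for this call if $a(t_{d+1}(p-z))\le1$, and call $q\in Q$ *light* if $b(t_{d+1}(q+z))\le1$. The output $J$ will satisfy
$$t_d(p-z)\subseteq J\ \text{ for every light }p,\qquad t_d(q+z)\cap J=\emptyset\ \text{ for every light }q. \tag{3.1}$$
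When $a_i=b_i=1/n$ for all $i$, every vector is light. The call with these weights, $z=0$ and $d=D$ therefore returns the required set.

If $\pi>1$, the procedure returns $\{i:a_i\le1\}$. If $\pi\le1$ and $d\le1$, it returns the separator's answer at $z$. Otherwise it sets $h=8^d$, $g=8^{d-2}$ and $u=z$, and performs five steps.

1. Compute $J=\mathrm{Sep}(u,d-2,a,\tfrac87b)$. Decrease by $g$ every $u_i$ with $i\notin J$ and $u_i>z_i-3h$. Repeat until a round leaves $u$ unchanged.
2. Compute $J=\mathrm{Sep}(u,d-2,\tfrac87a,b)$. Increase by $g$ every $u_i$ with $i\in J$ and $u_i<z_i+3h$. Repeat until a round leaves $u$ unchanged.
3. Compute $J_0=\mathrm{Sep}(u,d-1,a,b)$.
4. Put $(a_i',b_i')=(a_i/2,\,4b_i)$ for $i\in J_0$, and $(a_i',b_i')=(4a_i,\,b_i/2)$ for $i\notin J_0$. Compute $J_1=\mathrm{Sep}(z,d,a',b')$.
5. Return $\{i:u_i-z_i>h\}\cup\{i\in J_1:|u_i-z_i|\le h\}$.

*Cost.* Since $3h=192g$, Steps 1, 2 and 4 make at most $576n+3$ calls. Each of them multiplies $\pi$ by at least $8/7$ and does not increase $d$. The single call in Step 3 preserves $\pi$ and decreases $d$. Initially $\pi=n^{-2}$, so a chain of nested calls contains at most $k=O(\log n)$ calls of the first kind and at most $D$ of the second. The total number of calls is at most
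$$\sum_{j=0}^k(576n+3)^j(D+1)^{j+1}=(nD)^{O(\log n)}.$$
The first argument changes only when $d$ decreases, and then by at most $3\cdot8^d$ in each coordinate. This gives the bound on $\|z\|$. The weights have size $O(\log n)$.

*Correctness.* We prove (3.1) by induction over the finite tree of calls. Suppose $\pi>1$. A light $p$ has $a_i\le1$ on $t_d(p-z)$. A light $q$ has $b_i\le1$, and hence $a_i>1$, on $t_d(q+z)$. So (3.1) holds. If the separator is called, (3.1) is immediate.

In the remaining case, $\|u-z\|\le3h$ throughout. Since $h+6h\le 8h$,
$$t_d(p-u)\subseteq t_{d+1}(p-z),\qquad t_d(q+u)\subseteq t_{d+1}(q+z). \tag{3.2}$$
Thus a light $p$ is also light for the calls in Steps 1 and 3, and a light $q$ is also light for the calls in Steps 2 and 3.

Let $p$ be light. Step 1 decreases $u_i$ only for $i\notin t_{d-2}(p-u)$, so it leaves $\max(p-u)$ unchanged. Step 2 cannot increase this maximum. Hence the final $u$ satisfies
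$$\max(p-u)\le\max(p-z). \tag{3.3}$$
Moreover, the final $u$ satisfies
$$a(t_{d-1}(p-u))>\tfrac78\quad\text{or}\quad\max(p-u)\le\max(p-z)-3h. \tag{3.4}$$
Indeed, if the first alternative fails, then $p$ is light for the last call of Step 2. An index $i$ maximizing $p_i-u_i$ then belongs to the output of that call. As $u_i$ was not increased, $u_i=z_i+3h$, which gives the second alternative.

Let $q$ be light. The same argument, applied to the last call of Step 1, shows that at the end of that step
$$b(t_{d-1}(q+u))>\tfrac78\quad\text{or}\quad\max(q+u)\le\max(q+z)-3h. \tag{3.5}$$
At that time $u\le z$, so also
$$\max(q+u)\le\max(q+z). \tag{3.6}$$
Step 2 increases $u_i$ only for $i\notin t_{d-2}(q+u)$. It therefore preserves $\max(q+u)$ and can only enlarge $t_{d-1}(q+u)$. So (3.5) and (3.6) hold for the final $u$ as well.

Now let $p$ be light and $i\in t_d(p-z)$. By (3.3), $u_i-z_i\ge-h$. Under the second alternative of (3.4) we have $u_i-z_i\ge2h$, and $i$ is in the output. Under the first, put $E=t_{d+1}(p-z)$. By (3.2) and Step 3, $t_{d-1}(p-u)\subseteq E\cap J_0$. Hence $a(E\setminus J_0)<1/8$, and
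$$a'(E)\le\tfrac12a(E)+4a(E\setminus J_0)\le1.$$
Thus $p$ is light in Step 4, so $i\in J_1$, and again $i$ is in the output.

Finally, let $q$ be light and $i\in t_d(q+z)$. By (3.6), $u_i-z_i\le h$. Under the second alternative of (3.5) we have $u_i-z_i\le-2h$, and $i$ is not in the output. Under the first, put $E=t_{d+1}(q+z)$. Then $t_{d-1}(q+u)\subseteq E\setminus J_0$, so $b(E\cap J_0)<1/8$ and $b'(E)\le1$. Hence $i\notin J_1$, and again $i$ is not in the output. □

## 4. Surrogates and systems with lower and upper bounds

We next construct a separator for the vectors of Lemma 2.1. It is essential for Section 5 that the construction does not need the true values $\ell(B)$.

Let $\delta$ be the largest power of 2 not exceeding $2^{-19}n^{-2}$. Let $\varphi$ be a rational-valued function on the bases. For four bases, not necessarily distinct, put
$$\alpha=\ell(B_1)+\ell(B_2)-\ell(B_3)-\ell(B_4),\qquad \hat\alpha=\varphi(B_1)+\varphi(B_2)-\varphi(B_3)-\varphi(B_4).$$
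We call $\varphi$ a *surrogate* if, for every such quadruple,
$$\hat\alpha\le0\ \Longrightarrow\ |2^{\alpha}-2^{\hat\alpha}|\le\delta. \tag{4.1}$$
It is a *$\beta$-surrogate* if, in addition, all its values have size at most $\beta$. Any rational-valued function within $\delta/8$ of $\ell$ is a surrogate, but a surrogate may also be very far from $\ell$.

**Lemma 4.1.** *Let $\varphi$ be a surrogate. Suppose that $\sum_j\varepsilon_j2^{\ell(B_j)+\ell(C_j)}=0$, where $\varepsilon_j=\pm1$ and there are at most $n$ terms. Then*
$$\Big|\sum_j\varepsilon_j2^{\varphi(B_j)+\varphi(C_j)}\Big|\le n\delta\max_j2^{\varphi(B_j)+\varphi(C_j)}.$$

**Proof.** Let $k$ attain the maximum. Divide each of the two sums by the absolute value of its $k$th term. By (4.1), corresponding terms then differ by at most $\delta$. □

The next lemma is an approximate form of the exchange argument for valuated matroids; compare Dress and Wenzel (1992).

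**Lemma 4.2.** *Let $\varphi$ be a $\beta$-surrogate, let $z\in\mathbb Z^n$, and put $\psi(B)=\varphi(B)+\sum_{j\in B}z_j$. One can find a basis $B$ such that $\psi(B-i+j)\le\psi(B)+1$ for all bases $B-i+j$. The number of operations and evaluations of $\varphi$ is polynomial in $n$, $\beta$ and $\log(2+\|z\|)$.*

**Proof.** For a basis $B$, let $\mu\ge0$ be the largest value of $\psi(B-i+j)-\psi(B)$, where $j=i$ is allowed. Let $C\neq B$ be a basis and $i\in B\setminus C$. Then
$$1=\sum_{j\in C\setminus B}T^B_{ij}T^C_{ji}.$$
Multiply by $2^{\ell(B)+\ell(C)}$, omit zero terms, and apply (2.1) and Lemma 4.1. Since $n\delta<1/2$, some $j\in C\setminus B$ satisfies
$$\varphi(B-i+j)+\varphi(C-j+i)\ge\varphi(B)+\varphi(C)-\log 2n.$$
The same inequality holds for $\psi$, so $\psi(C)\le\psi(C-j+i)+\mu+\log2n$. The basis $C-j+i$ has one more element in common with $B$. By induction,
$$\max\psi-\psi(B)\le m(\mu+\log2n).$$
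When $\mu>1$, the right-hand side is at most $2n^2\mu$.

Start from any basis and make a best exchange as long as $\mu>1$. Each exchange multiplies $\max\psi-\psi(B)$ by at most $1-1/(2n^2)$. This difference is initially at most $2^{\beta+1}+2n\|z\|$, and it exceeds 1 whenever an exchange is made. □

For $v\in\mathcal X\cup\mathcal Y$, define $v^\varphi_j=\varphi(C(v,j))$ on $S(v)$ and $v_j^\varphi=-\infty$ elsewhere. From now on,
$$P=\{x^\varphi:x\in\mathcal X\},\qquad Q=\{y^\varphi:y\in\mathcal Y\}.$$

**Lemma 4.3.** *For every $\beta$-surrogate $\varphi$, the sets $P$ and $Q$ have a separator whose cost at $z$ is polynomial in $n$, $\beta$ and $\log(2+\|z\|)$, counting operations and evaluations of $\varphi$.*

**Proof.** Take $B$ from Lemma 4.2. Define $\hat T$ with the same zero entries as $T^B$, and otherwise by
$$\hat T_{ij}=\operatorname{sgn}(T^B_{ij})\,2^{\varphi(B-i+j)-\varphi(B)+z_j-z_i}.$$
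Then $|\hat T_{ij}|\le2$. Compute a matrix $\tilde T$ whose entries are multiples of $\delta$ and lie within $\delta$ of those of $\hat T$. Return the set $J$ of all $k$ for which the system
$$0\le\xi_j\le1\ \ (j\in\langle n\rangle),\qquad \xi_k\ge2^{-8},\qquad \|\tilde T\xi\|\le3n\delta \tag{4.2}$$
is solvable. The coefficients of these linear systems have size $O(\log n)$. By Khachiyan (1979), they can be decided with a number of bit operations polynomial in $n$.

Let $x\in\mathcal X$ and $p=x^\varphi$, and put $\hat x_j=2^{p_j-z_j-\max(p-z)}\in[0,1]$. Fix $i\in B$. Up to a common positive factor, the nonzero terms of the identity $\sum_jT^B_{ij}x_j=0$ are
$$\pm2^{\ell(B-i+j)+\ell(C(x,j))}.$$
Up to another common positive factor, the terms $\hat T_{ij}\hat x_j$ are the same expressions with $\varphi$ in place of $\ell$, because $z_j$ cancels. Lemma 4.1 gives $\|\hat T\hat x\|\le2n\delta$, and hence $\|\tilde T\hat x\|\le3n\delta$. So $\hat x$ solves (4.2) for every $k\in t_1(p-z)$, and $t_1(p-z)\subseteq J$.

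Let $y\in\mathcal Y$ and $q=y^\varphi$, and put $\hat y_j=2^{q_j+z_j-\max(q+z)}\in[0,1]$. For $j\notin B$, apply Lemma 4.1 to
$$2^{\ell(B)}\Big(y_j-\sum_{i\in B}y_iT^B_{ij}\Big)=0.$$
This gives $|\hat y_j-\sum_{i\in B}\hat y_i\hat T_{ij}|\le2n\delta$. For $j\in B$ this difference is zero. Hence $\|\hat y-\tilde T^{\mathrm T}\hat y_B\|\le3n\delta$. If $\xi$ solved (4.2) for some $k\in t_1(q+z)$, we would have
$$2^{-16}\le\hat y^{\mathrm T}\xi=(\hat y-\tilde T^{\mathrm T}\hat y_B)^{\mathrm T}\xi+\hat y_B^{\mathrm T}\tilde T\xi\le6n^2\delta<2^{-16}.$$
Therefore $t_1(q+z)\cap J=\emptyset$. □

**Theorem 4.4.** *Given $A$, an integer $\beta\ge n$ and access to a $\beta$-surrogate $\varphi$, the set $N(A)$ can be computed deterministically with $\beta^{O(\log n)}$ operations and evaluations of $\varphi$.*

**Proof.** Apply Theorem 3.1 with $D=\beta$ and the separator of Lemma 4.3. Since $|\varphi|\le2^\beta$, we have $t_D(v^\varphi)=S(v)$ for all $v\in\mathcal X\cup\mathcal Y$. By Lemma 2.1(a), the output is $N(A)$. □

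## 5. A compression theorem for minors

We now supply a surrogate whose size is polynomial in $n$, whatever the entries of $A$ may be. This is possible because all the minors depend on only $r=mn$ parameters.

For $w\in\mathbb R^s$ and $c\in\mathbb Z^s$, define
$$\|c\|_w=\max\{\|c\|,|c^{\mathrm T}w|\},\qquad \lambda(w)=\min_{c\ne0}\|c\|_w.$$
For the empty vector we put $\lambda=\infty$.

**Lemma 5.1.** *There is an integer $H=2^{O(r^3)}$, depending only on $r$, such that $\lambda(\ell(B_0),\dots,\ell(B_r))\le H$ for any $r+1$ bases.*

**Proof.** Regard $f_k=\det A_{B_k}$ as a polynomial in the $r$ entries of $A$. It has degree at most one in each variable, and the absolute values of its coefficients sum to $m!$.

Let $E=(r+1)^r+1$. Consider the $E^{r+1}$ products $f^e=\prod_kf_k^{e_k}$ with $0\le e_k<E$. They have degree less than $(r+1)E$ in each variable. Together they therefore involve at most $M=((r+1)E)^r<E^{r+1}$ monomials. Their coefficients are integers of absolute value at most $U=(r!)^{(r+1)E}$. By Cramer's rule there is a nontrivial polynomial identity
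$$\sum_e\theta_ef^e=0,\qquad\theta_e\in\mathbb Z,\quad|\theta_e|\le(MU)^M.$$

Evaluate it at $A$, where no $f^e$ vanishes. Among the indices with $\theta_e\neq0$, choose $e$ maximizing $|f^e(A)|$. Some other such index $e'$ must satisfy
$$1\le|f^e(A)|/|f^{e'}(A)|\le E^{r+1}(MU)^M.$$
Then $c=e-e'$ is nonzero, $\|c\|<E$, and
$$\Big|\sum_kc_k\ell(B_k)\Big|\le(r+1)\log E+M\log(MU)\le2^{O(r^3)}.\qquad\square$$

We cannot compute logarithms, but we can find the sign of $c_0+\sum_kc_k\ell(B_k)$ for integers $c_k$. It suffices to compare $2^{c_0}\prod_k|\det A_{B_k}|^{c_k}$ with 1. By repeated squaring, such a *sign test* takes a number of operations polynomial in $n$ and the total size of the $c_k$. The Appendix shows how to round vectors and find integer relations using sign tests alone.

**Theorem 5.2.** *There is a polynomial $\beta(n)\ge n$ with the following property. Let $\mathcal A$ be a deterministic algorithm which computes $N(A)$ when given $A$ and access to any $\beta(n)$-surrogate. Then $N(A)$ can be computed from $A$ alone in at most $r+1$ runs. Each run is an initial part of a run of $\mathcal A$ on some $\beta(n)$-surrogate, and each requested value costs a number of operations polynomial in $n$.*

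**Proof.** Put $H_s=2^{(r+1)(r+1-s)}H$ for $0\le s\le r+1$, and let $\eta=\delta/16$. We maintain a list of bases $B_1,\dots,B_s$, initially empty, such that
$$\gamma=(\ell(B_1),\dots,\ell(B_s))\quad\text{satisfies}\quad\lambda(\gamma)>H_s. \tag{5.1}$$
By Lemma 5.1, the list never reaches length $r+1$.

At the start of each run, apply Lemma A.1 to $\gamma$, with the integer $K$ defined in (5.4) below. This produces a rational vector $\bar\gamma$.

*Answering a request.* When $\mathcal A$ asks for $\varphi(B)$, apply Lemma A.2 to $w=(\gamma,\ell(B))$ with $h=H_{s+1}$. If it reports $\lambda(w)>H_{s+1}$, append $B$ to the list and begin a new run. This happens at most $r$ times.

Otherwise we obtain $c\ne0$ with $\|c\|_w\le2^{s+1}H_{s+1}\le H_s$. By (5.1), $c_{s+1}\ne0$. Use bisection with sign tests to find a multiple $\rho$ of $\eta$ with $|c^{\mathrm T}w-\rho|\le\eta$. Define the affine function
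$$L_B(\xi)=\Big(\rho-\sum_{k\le s}c_k\xi_k\Big)\Big/c_{s+1},\qquad\text{so that}\quad|L_B(\gamma)-\ell(B)|\le\eta. \tag{5.2}$$
Return the value $L_B(\bar\gamma)$. Within one run, repeated requests receive the same answer.

It remains to show that, at every moment, the answers given in the current run extend to a $\beta(n)$-surrogate. The rest of the proof is an existence argument and is not executed.

*Affine functions for the other bases.* Append bases to the list for as long as (5.1) can be preserved. Let $\gamma^*\in\mathbb R^t$ be the resulting vector, where $s\le t\le r$. For each basis $B$ not yet answered, maximality gives
$$\lambda(\gamma^*,\ell(B))\le H_{t+1}<\lambda(\gamma^*).$$
The construction (5.2) therefore yields an affine function $L_B$ on $\mathbb R^t$ with $|L_B(\gamma^*)-\ell(B)|\le\eta$. For bases already answered we keep the functions that were used, regarded as functions on $\mathbb R^t$. In all cases $\|c\|\le H_0$ and $|\rho|\le H_0+\eta$.

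*A linear system whose solutions give surrogates.* Let $\Lambda=2+\log(1/\delta)$. For each quadruple of bases put $F=L_{B^1}+L_{B^2}-L_{B^3}-L_{B^4}$, and impose on $\xi\in\mathbb R^t$ the condition
$$\begin{cases}
F(\xi)\ge\Lambda&\text{if }F(\gamma^*)>\Lambda,\\
F(\xi)\le-\Lambda&\text{if }F(\gamma^*)<-\Lambda,\\
j\eta\le F(\xi)\le(j+1)\eta,\quad j=\lfloor F(\gamma^*)/\eta\rfloor,&\text{otherwise.}
\end{cases}\tag{5.3}$$
The vector $\gamma^*$ solves this system.

We claim that every rational solution $\xi$ defines a surrogate $\varphi(B)=L_B(\xi)$. In the notation of (4.1), $\hat\alpha=F(\xi)$ and $|\alpha-F(\gamma^*)|\le4\eta$. Suppose $\hat\alpha\le0$. The first case of (5.3) is then impossible. In the second, both $2^\alpha$ and $2^{\hat\alpha}$ lie in $(0,\delta)$. In the third, $|\alpha-\hat\alpha|\le5\eta$ and both numbers are at most 1, so $|2^\alpha-2^{\hat\alpha}|\le10\eta<\delta$. This proves the claim.

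*A short solution extending $\bar\gamma$.* Clear denominators in each row of (5.3), and write the system as
$$E'\xi'+E''\xi''\le e,\qquad\xi'\in\mathbb R^s,\quad\xi''\in\mathbb R^{t-s}.$$
Each row involves only four functions $L_B$. So all entries are bounded in absolute value by an integer $G$ which depends only on $m$ and $n$, and whose size is polynomial in $n$. Define
$$K=(r+1)\,(r+1)!\,G^{r+1}. \tag{5.4}$$
The bound $G$ is determined by $H_0$ and $\delta$, so $K$ can be fixed before the first run.

By Farkas' lemma, a vector $\xi'$ extends to a solution if and only if
$$v^{\mathrm T}(e-E'\xi')\ge0\quad\text{whenever }v\ge0\text{ and }v^{\mathrm T}E''=0. \tag{5.5}$$
By the conforming decomposition theorem, it suffices to consider minimal-support vectors $v$. Such a vector has at most $r+1$ nonzero coordinates. By Cramer's rule they may be taken to be integers not exceeding $r!\,G^r$. The corresponding inequality in (5.5) has integer coefficients, including the constant term, whose absolute values sum to at most $K$.

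These inequalities hold at $\gamma$. By Lemma A.1 they hold at $\bar\gamma$. Thus the system $E''\xi''\le e-E'\bar\gamma$ is solvable. A minimal face of its solution set is an affine space defined by at most $r$ of its rows, and every row has size polynomial in $n$. Hence there is a rational solution $\xi''$ of polynomial size, regardless of the number of rows.

The function $\varphi(B)=L_B(\bar\gamma,\xi'')$ is a surrogate that agrees with all answers given in the run. The sizes of its values are bounded by a fixed polynomial $\beta(n)$. □

The following example shows why the list is built from minors met during the computation. The magnitudes of the entries do not carry enough information.

**Example 5.3.** Let $0<\varepsilon<1$ and
$$A=\begin{pmatrix}1&0&1&1\\0&1&1&1+\varepsilon\end{pmatrix}.$$
All nonzero entries lie between 1 and 2, and five of the six values $\ell(B)$ lie between 0 and 1. The sixth is $\ell(\{3,4\})=\log\varepsilon$, which is unbounded as $\varepsilon\to0$.

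## 6. Linear programming

We can now answer (1.1) with a quasi-polynomial bound.

**Theorem 6.1.** *There is a deterministic algorithm which, given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, finds an optimal solution of $\max\{c^{\mathrm T}x:Ax\le b\}$, or reports correctly that the program is infeasible or that it is unbounded. Moreover:*

(a) *It uses $(m+n)^{O(\log(m+n))}$ operations.*

(b) *For integer data, every number it forms has size polynomial in the size of the input.*

**Proof.** First consider the computation of $N(M)$ for a matrix $M$ with $\nu$ columns. Delete dependent rows. If the rank is $0$, then $N(M)=\langle\nu\rangle$, and if it is $\nu$, then $N(M)=\emptyset$. Otherwise Theorems 4.4 and 5.2 compute $N(M)$ in $\nu^{O(\log\nu)}$ operations.

A system $M\xi=f$, $\xi\ge0$ is solvable if and only if the last index belongs to $N((M,-f))$. If it is solvable, examine the columns of $M$ in turn, deleting each one whose removal preserves solvability. The remaining columns are independent, and Gaussian elimination gives a solution.

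Apply this first to $Ax\le b$, and then to
$$Ax\le b,\qquad A^{\mathrm T}y=c,\qquad y\ge0,\qquad b^{\mathrm T}y\le c^{\mathrm T}x.$$
Both systems can be put in the required form with $O(m+n)$ variables and equations. The duality theorem gives (a).

For (b), let $L$ be the input size. Gaussian elimination can be performed with numbers of polynomial size (Edmonds (1967)). The only other numbers that may be long occur in sign tests. The coefficients of all sign tests in Theorem 5.2 are bounded by $2^{\sigma(\nu)}$ for a fixed polynomial $\sigma$.

Before computing $N(M)$, form $2^{2^k}$ for $k=0,1,\dots,\sigma(\nu)$ by squaring. Stop as soon as this number exceeds every $|M_{ij}|$. The numbers so formed have size $O(L)$.

If none of them exceeds every $|M_{ij}|$, then $2^{\sigma(\nu)}=O(L)$. All numbers in the sign tests then have size polynomial in $L$.

Otherwise, all $|\ell(B)|$ are at most $\nu(2^k+\log\nu)$, where $k\le\sigma(\nu)$ and $2^k=O(L)$. In this case we dispense with Theorem 5.2. We use bisection to find a multiple $\varphi(B)$ of $\delta/8$ within $\delta/8$ of $\ell(B)$. This is a surrogate of size polynomial in $\nu$. Each evaluation takes a number of operations polynomial in $\nu$, on numbers of size polynomial in $L$. Theorem 4.4 applies directly, and (a) is preserved. □

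In particular, the piecewise linear alternative of Golitschek, Rothblum and Schneider (1983, Theorem 3.1) can be decided within the same bound for arbitrary real matrices.

**Corollary 6.2.** *Let $A\in\mathbb R^{m\times n}$, $d\in\mathbb R^n$ and $b,c\in\mathbb R^m$ with $b\le c$. In $(m+n)^{O(\log(m+n))}$ operations one can find one of the following:*

(a) *A vector $\xi$ with $b\le A\xi\le c$ and $d^{\mathrm T}\xi=0$.*

(b) *A vector $w$ with $A^{\mathrm T}w\in\{0,d,-d\}$ and $c^{\mathrm T}w^+-b^{\mathrm T}w^-<0$, where $w^\pm=\max\{\pm w,0\}$.*

**Proof.** If (a) is impossible, Farkas' lemma and Theorem 6.1 provide $u,v\ge0$ and $\tau\in\mathbb R$ with $A^{\mathrm T}(u-v)=\tau d$ and $c^{\mathrm T}u-b^{\mathrm T}v\le-1$. Put $w=u-v$. Since $b\le c$, we have $c^{\mathrm T}w^+-b^{\mathrm T}w^-\le c^{\mathrm T}u-b^{\mathrm T}v$. If $\tau\neq0$, divide $w$ by $|\tau|$. □

The only superpolynomial part of our algorithm is the search of Section 3. Our last result replaces it by an elimination argument, in the spirit of the balanced points of Chen, Li and Yannakakis (2024).

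**Theorem 6.3.** *Consider the problem of Theorem 6.1, with real data.*

(a) *It can be solved with a number of real operations polynomial in $m+n$, if bit operations are not counted.*

(b) *If $\mathrm P=\mathrm{NP}$, it can be solved with a total number of operations polynomial in $m+n$.*

**Proof.** By Theorem 5.2 and the reductions above, it suffices to decide whether $k\in N(A)$ in the setting of Section 4, at a cost polynomial in $n$ and $\beta$.

Let $R=2^\beta$. A *candidate* is a vector in $(\{-R,\dots,R\}\cup\{-\infty\})^n$ whose $k$th coordinate is finite. Start with two copies $P'$ and $Q'$ of the set of candidates. Whenever the separator of Lemma 4.3 returns $J$ at $z$, delete from $P'$ all $p$ with $t_0(p-z)\not\subseteq J$. Also delete from $Q'$ all $q$ with $t_0(q+z)\cap J\ne\emptyset$.

If $k\in N(A)$, some vector of $P$ has a finite $k$th coordinate. Rounding its finite coordinates to nearest integers gives a candidate that is never deleted from $P'$, because the separator has order 1. Likewise, if $k\notin N(A)$, then $Q'$ never becomes empty. So the question is decided as soon as one of the two sets is empty.

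While both are nonempty, consider
$$f(z)=\frac1{|P'|}\sum_{p\in P'}\max(p-z)+\frac1{|Q'|}\sum_{q\in Q'}\max(q+z).$$
This function is convex and piecewise linear. It is bounded below, as one sees by replacing each maximum by the $k$th coordinate. Hence it has a minimizer $z^*$.

The condition $0\in\partial f(z^*)$ provides probability vectors $\pi^p$ and $\pi^q$, supported on the maximizing indices of $p-z^*$ and $q+z^*$, whose averages over $P'$ and $Q'$ coincide. Some coordinate $i$ of this common average is at least $1/n$. Therefore $i$ is a maximizing index for at least a fraction $1/n$ of each set.

Shorten to $2R+1$ every larger gap between consecutive values of the coordinates of $z^*$. This changes no set of maximizing indices. Translate and round the result. We obtain an integer vector $z$ with $\|z\|\le n(2R+1)$ such that the sets
$$\{p\in P':i\in t_0(p-z)\},\qquad\{q\in Q':i\in t_0(q+z)\} \tag{6.1}$$
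contain at least a fraction $1/n$ of $P'$ and $Q'$, respectively.

A call at $z$ deletes the first of these sets if $i\notin J$, and the second if $i\in J$. There are $2^{O(n\beta)}$ candidates, so $O(n^2\beta)$ calls suffice. A suitable pair $(z,i)$ can be found by exhaustive search, using only bit operations on the earlier answers. This proves (a).

For (b), membership in $P'$, $Q'$ and the sets (6.1) is decidable in polynomial time from the earlier answers. Stockmeyer (1985) showed that the cardinality of such a set can be estimated within a factor 2 in polynomial time with an oracle from the polynomial hierarchy. If $\mathrm P=\mathrm{NP}$, no oracle is needed, and emptiness can also be tested in polynomial time.

Call $(z,i)$ acceptable if the estimates for the sets (6.1) are at least $1/(4n)$ times the estimates for $P'$ and $Q'$, respectively. The pair constructed above is acceptable. Finding an acceptable pair with $\|z\|\le n(2R+1)$ is an NP search problem, and so takes polynomial time. A call at any acceptable pair deletes at least a fraction $1/(16n)$ of $P'$ or of $Q'$. Again $O(n^2\beta)$ calls suffice. □

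## Appendix

Here $w\in\mathbb R^s$ is accessible only through sign tests, which return the sign of $c_0+c^{\mathrm T}w$ for given $c_0\in\mathbb Z$ and $c\in\mathbb Z^s$. The *cost* of a procedure is its number of bit operations plus the total size of its sign tests.

We use two polynomial-time algorithms of Lenstra, Lenstra and Lovász (1982).

- Given $v\in\mathbb Q^k$ and a rational $0<\varepsilon<1$, the first finds $u\in\mathbb Z^k$ and an integer $1\le q\le2^{k^2}\varepsilon^{-k}$ with $\|qv-u\|\le\varepsilon$.
- Given a rational basis of a lattice of rank $s$, the second finds a nonzero lattice vector whose Euclidean length is at most $2^{(s-1)/2}$ times the minimum.

The first lemma is due to Frank and Tardos (1987). We include the proof to show that sign tests suffice.

**Lemma A.1.** *Given an integer $K\ge2$, one can compute $\bar w\in\mathbb Q^s$, at a cost polynomial in $s$ and $\log K$, such that*
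$$\operatorname{sgn}(c_0+c^{\mathrm T}\bar w)=\operatorname{sgn}(c_0+c^{\mathrm T}w)$$
*for all integers $c_0,\dots,c_s$ with $\sum_j|c_j|\le K$.*

**Proof.** Put $\varepsilon=1/(4K)$ and $Z=2^{(s+1)^2}\varepsilon^{-(s+1)}$. Start with $v=(1,w)$. Each coordinate of $v$ is stored as an integer combination of $1,w_1,\dots,w_s$.

While $v\ne0$, let $\mu=\|v\|$, which is a coordinate of $v$ up to sign. Approximate $v/\mu$ within $\varepsilon/Z$ by bisection, and apply the first algorithm above. This gives $1\le q\le Z$ and an integer vector $u$ with
$$\|qv/\mu-u\|\le1/(2K),\qquad\|u\|\le Z.$$
Record $u$ and replace $v$ by $v'=qv-\mu u$. If $v_j/\mu\in\{0,1,-1\}$, then $v'_j=0$. So the support shrinks, and at most $s+1$ vectors $u^1,u^2,\dots$ are recorded. The stored coefficients grow by a factor of at most $2Z$ per round.

Let $\tilde c=(c_0,c)$ be as in the statement. Then
$$q\,\tilde c^{\mathrm T}v=\mu\,\tilde c^{\mathrm T}u+\tilde c^{\mathrm T}v',\qquad|\tilde c^{\mathrm T}v'|\le\mu/2.$$
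Hence $c_0+c^{\mathrm T}w$ has the sign of the first nonzero integer among $\tilde c^{\mathrm T}u^1,\tilde c^{\mathrm T}u^2,\dots$, and it is zero if they all vanish. These integers have absolute value at most $KZ$. So $\tilde c^{\mathrm T}\bar v$ has the same sign, where $\bar v=\sum_j(2KZ)^{-j}u^j$. In particular, the first coordinate of $\bar v$ is positive. Dividing by it gives $(1,\bar w)$. □

**Lemma A.2.** *Let $s\ge1$ and let $h$ be a positive integer. At a cost polynomial in $s$ and $\log h$, one can either find a nonzero $c\in\mathbb Z^s$ with $\|c\|_w\le2^sh$, or conclude correctly that $\lambda(w)>h$.*

**Proof.** Apply Lemma A.1 with $K=(s+1)2^sh$. For every positive integer $h'\le2^sh$, the conditions $\|c\|_w\le h'$ and $\|c\|_{\bar w}\le h'$ are then equivalent.

Apply the second algorithm above to the lattice $\{(c,c^{\mathrm T}\bar w):c\in\mathbb Z^s\}$. It yields $c\neq0$ with
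$$\|c\|_{\bar w}\le2^{(s-1)/2}\sqrt{s+1}\,\lambda(\bar w)\le2^s\lambda(\bar w).$$
If $\|c\|_{\bar w}\le2^sh$, return $c$. Otherwise $\lambda(\bar w)>h$, and therefore $\lambda(w)>h$. □

## References

[1] S. Abhyankar, "On the valuations centered in a local domain", *American Journal of Mathematics* 78 (1956) 321–348.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Combinatorial simplex algorithms can solve mean payoff games", *SIAM Journal on Optimization* 24 (2014) 2096–2117.

[3] L. Blum, M. Shub and S. Smale, "On a theory of computation and complexity over the real numbers", *Bulletin of the American Mathematical Society* 21 (1989) 1–46.

[4] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries", in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[5] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems", *Mathematical Programming* 153 (2015) 687–713.

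[6] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix", in: *Proceedings of the 52nd ACM Symposium on Theory of Computing* (2020); arXiv:1912.06252.

[7] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column", in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[8] A.W.M. Dress and W. Wenzel, "Valuated matroids", *Advances in Mathematics* 93 (1992) 214–250.

[9] J. Edmonds, "Systems of distinct representatives and linear algebra", *Journal of Research of the National Bureau of Standards* 71B (1967) 241–245.

[10] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica* 7 (1987) 49–65.

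[11] M. v. Golitschek, U.G. Rothblum and H. Schneider, "A conforming decomposition theorem, a piecewise linear theorem of the alternative, and scalings of matrices satisfying lower and upper bounds", *Mathematical Programming* 27 (1983) 291–306.

[12] G. Kalai, "A subexponential randomized simplex algorithm", in: *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992).

[13] L.G. Khachiyan, "A polynomial algorithm in linear programming", *Soviet Mathematics Doklady* 20 (1979) 191–194.

[14] A.K. Lenstra, H.W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients", *Mathematische Annalen* 261 (1982) 515–534.

[15] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming", *Algorithmica* 16 (1996) 498–516.

[16] OpenAI, "Deterministic quasi-polynomial-time mean-payoff games", manuscript (2026). Cited from memory; bibliographic details not verified.

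[17] P. Parys, "Parity games: Zielonka's algorithm in quasi-polynomial time", in: *Proceedings of the 44th International Symposium on Mathematical Foundations of Computer Science* (2019).

[18] R.T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^n$", in: R.C. Bose and T.A. Dowling, eds., *Combinatorial mathematics and its applications* (University of North Carolina Press, 1968) pp. 104–127.

[19] S. Smale, "Mathematical problems for the next century", *The Mathematical Intelligencer* 20(2) (1998) 7–15.

[20] L. Stockmeyer, "On approximation algorithms for #P", *SIAM Journal on Computing* 14 (1985) 849–861.

[21] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", *Operations Research* 34 (1986) 250–256.

[22] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", *Mathematical Programming* 74 (1996) 79–120.
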